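# Fractional orders and failure at cubic growth for the SQP-method in optimal control of the instationary Navier-Stokes equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the growth assumption behind the local convergence of the SQP-method can be weakened for box-constrained, Tikhonov-regularized control of planar no-slip Navier-Stokes flow. The subproblems are solved globally in a small $L^\infty$-ball around the optimal control. Growth of the objective of order $r\in[2,3)$ gives convergence of order $2/(r-1)$. We show that neither this order, for $2<r<3$, nor the bound $r<3$ can be improved. For every bounded $C^3$-domain, viscosity, horizon and Tikhonov parameter, a suitable desired state and constant control bounds produce any order between one and two, for small starting errors in an open cone. Another choice gives a unique global minimizer with cubic growth to which the method never converges, whatever the radius of the ball. A third shows that the ball cannot be omitted, even at a unique global minimizer that satisfies the second-order sufficient condition.

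**Key words.** Optimal control, Navier-Stokes equations, control constraints, SQP-method, order of convergence, counterexamples

**AMS subject classifications.** Primary 49M37, Secondary 49M15, 76D55

## 1. Introduction

We study the problem

$$\min J(y,u)=\frac{\alpha_T}{2}\int_\Omega|y(T)-y_T|^2+\frac{\alpha_Q}{2}\int_Q|y-y_Q|^2+\frac{\alpha_R}{2}\int_Q|\operatorname{curl}y|^2+\frac\gamma2\int_Q|u|^2\tag{1.1}$$

subject to

$$y_t-\nu\Delta y+(y\cdot\nabla)y+\nabla\pi=u,\quad \operatorname{div}y=0\ \text{ in }Q,\qquad y|_{\partial\Omega}=0,\qquad y(0)=y_0,\tag{1.2}$$

and $u\in U_{ad}=\{u:u_{a,i}\le u_i\le u_{b,i},\ i=1,2\}$. The domain $\Omega\subset\mathbb R^2$ is bounded, connected and of class $C^3$, and $Q=\Omega\times(0,T)$. We fix $2<p<\infty$. We assume $\nu,\gamma>0$, $\alpha_T,\alpha_Q,\alpha_R\ge0$, $u_a\le u_b$ in $L^\infty(Q)^2$ and $y_Q\in L^p(Q)^2$. The fields $y_0,y_T$ belong to the solenoidal trace space $W_0^{2-2/p,p}(\Omega)^2$.

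Wachsmuth [10], following Tröltzsch [9], obtains quadratic convergence of the SQP-method for this problem from two ingredients: a second-order sufficient condition (SSC), and the restriction of the subproblems to an $L^\infty$-ball of radius $\rho$ around the solution $\bar u$. Our aim is to find out how much of either is needed. We replace (SSC) by growth of the objective like $\|u-\bar u\|_{L^2}^r$ and prove the following.

- For $2\le r<3$ the method converges locally with order $2/(r-1)$ (Theorem 4.2).
- For each $r\in(2,3)$ there is an example in which this is the exact order, for small starting errors in an open cone (Theorem 5.1).
- For $r=3$ there is an example in which the iterates never converge to the solution, for any $\rho$. From some arbitrarily good starting points, the subproblem does not even have a stationary point near $\bar u$ (Theorem 5.2).
- With $\rho=\infty$ the method can fail although (SSC) holds (Theorem 5.3).

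In all examples the bounds are constant, strict complementarity holds, and $\bar u$ is the unique global minimizer. The data $\Omega,T,\nu,\gamma$ are arbitrary. The size of the bounds and $y_Q$ are constructed.

Later work has relaxed both ingredients. Hoppe and Neitzel [5] use $L^2$-balls for quasilinear parabolic problems. Casas and Mateos [2] need only the no-gap second-order condition and strict complementarity. Their hypotheses still imply $r=2$. For the finite-dimensional theory see Bonnans [1].

The principle behind Theorem 4.2 is not new. Hughes and Dunn [6] studied rates of Newton's method at singular solutions of convex constrained problems. Hölder-type subregularity and error bounds are used for related purposes in [3, 8]. Our contribution is the set of lower bounds, which must be realized with a prescribed nonlinearity. We know of no earlier examples of this kind for a flow control problem.

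Sections 2 and 3 collect preliminaries and optimality conditions. Section 4 contains the convergence theorem. The examples are described in Section 5 and verified in Section 6.

## 2. Notations and preliminary results

We write $\|\cdot\|_q$ for the norm of $L^q(Q)^2$ and $(\cdot,\cdot)$ for the scalar product of $L^2(Q)^2$. Let $V$ be the space of solenoidal $H^1_0$-fields and $A$ the Stokes operator. For $q\in\{2,p\}$ put

$$W_q=\{y\in L^q(0,T;W^{2,q}(\Omega)^2\cap V):\ y_t\in L^q(Q)^2\}.$$

A *test field* is a smooth, compactly supported solenoidal field. We set $B(y)=(y\cdot\nabla)y$, $b(u,v,w)=\int_\Omega(u\cdot\nabla)v\cdot w$ and $b_Q=\int_0^Tb\,dt$. Equations hold modulo gradients. With the symmetric gradient $D$, integration by parts gives

$$b(w,w,\lambda)=-\int_\Omega w\cdot(D\lambda)w,\qquad B'(w)^*\lambda=-2(D\lambda)w.\tag{2.1}$$

The space $W_2$ is imbedded compactly in $L^p(Q)^2$ and in $L^2(0,T;V)$, and continuously in $L^4(0,T;W^{1,4}(\Omega)^2)$. Moreover $W_p\hookrightarrow C(\bar Q)^2$. Hence $B'(y)w$ and $B'(y)^*w$ define bounded bilinear maps $W_q\times W_q\to L^q(Q)^2$.

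### 2.1. The state equation

We quote the following from [10, Theorems 2.3, 2.5 and Lemmas 6.5, 6.7].

**Theorem 2.1.** *Let $q\in\{2,p\}$. For $u\in L^q(Q)^2$, system (1.2) has a unique solution $G(u)\in W_q$. For $y\in W_q$, the problems*

$$w_t+\nu Aw+B'(y)w=h,\ \ w(0)=w_0,\qquad\quad -w_t+\nu Aw+B'(y)^*w=h,\ \ w(T)=w_0$$

*have unique solutions in $W_q$, which depend boundedly on $(h,w_0)\in L^q(Q)^2\times W_0^{2-2/q,q}(\Omega)^2$.*

For $w_0=0$ we denote the two solutions by $S[y]h$ and $S[y]^*h$.

### 2.2. Derivatives of the reduced functional

Put $j(u)=J(G(u),u)$. The adjoint state belonging to $y=G(u)$ solves

$$-\lambda_t+\nu A\lambda+B'(y)^*\lambda=\alpha_Q(y-y_Q)+\alpha_R\operatorname{curl}\operatorname{curl}y,\qquad\lambda(T)=\alpha_T(y(T)-y_T).$$

For $y,\lambda\in W_q$ and $w=S[y]h$, let $\mathcal H[y,\lambda]h$ be the solution $\kappa$ of

$$-\kappa_t+\nu A\kappa+B'(y)^*\kappa=\alpha_Qw+\alpha_R\operatorname{curl}\operatorname{curl}w-B'(w)^*\lambda,\qquad\kappa(T)=\alpha_Tw(T).$$

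The operators $S,S^*,\mathcal H:L^q(Q)^2\to W_q$ depend analytically on $(y,\lambda)$. For $w'=Sh'$ we have

$$(\mathcal Hh,h')=J_{yy}[w,w']-b_Q(w,w',\lambda)-b_Q(w',w,\lambda).\tag{2.2}$$

Thus $\mathcal H$ is symmetric and compact in $L^2(Q)^2$.

**Lemma 2.2.** *The map $u\mapsto(y,\lambda)$ is analytic from $L^q(Q)^2$ to $W_q^2$, with derivative $(S,\mathcal H)$. The functional $j$ is analytic on $L^2(Q)^2$, and*

$$j'(u)=\gamma u+\lambda,\qquad j''(u)=\gamma+\mathcal H,\qquad j'''(u)[h]^3=-6\,b_Q(Sh,Sh,\mathcal Hh).$$

*Proof.* The equations are polynomial, so Theorem 2.1 and the implicit function theorem give analyticity and the first two formulas. The derivative of $w=Sh$ with respect to $u$ in the direction $h$ is $-2SB(w)$. Differentiating (2.2) therefore gives $j'''(u)[h]^3=2(\mathcal Hh,-2B(w))-2b_Q(w,w,\mathcal Hh)$. ∎

## 3. Optimality conditions

Let $\bar u\in U_{ad}$ have state $\bar y$ and adjoint state $\bar\lambda$, and assume the first-order condition $\bar u=\operatorname{Proj}_{U_{ad}}(-\bar\lambda/\gamma)$. From now on $S$ and $\mathcal H$ refer to $(\bar y,\bar\lambda)$. For $0<\rho\le\infty$ put

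$$U_{ad}^\rho=\{u\in U_{ad}:\|u-\bar u\|_\infty\le\rho\},\qquad F(h)=(\gamma\bar u+\bar\lambda,h)+\tfrac12(\gamma h+\mathcal Hh,h).$$

**Definition 3.1.** *The control $\bar u$ has growth of order $r$ if, for some $\alpha,\rho>0$,*

$$j(u)\ge j(\bar u)+\alpha\|u-\bar u\|_2^r\qquad\forall u\in U_{ad}^\rho .$$

*The growth is global if this holds with $\rho=\infty$.*

Condition (SSC) of [10] asks, for some $\varepsilon>0$, that $j''(\bar u)$ be $L^2$-coercive on those $h\in U_{ad}-\bar u$ with $h_i=0$ on $\{|\gamma\bar u_i+\bar\lambda_i|>\varepsilon\}$. It implies growth of order two [10, Theorem 3.7].

**Remark 3.2.** For a smooth function on a finite-dimensional box, every critical direction is feasible. Growth of order $r<3$ then forces positive curvature on the critical cone, and hence growth of order two. Moreover, every local minimizer locally minimizes its own quadratic model [4]. Our first two examples violate these two facts, so they rest on the infinite dimension of the control space.

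## 4. SQP-method

Given $(y_n,\lambda_n)\in W_p^2$, the next control $u_{n+1}$ is any global solution of

$$\min\ J(y,u)-b_Q(y-y_n,y-y_n,\lambda_n)\tag{$P^n$}$$

subject to

$$y_t+\nu Ay+B'(y_n)(y-y_n)=u-B(y_n),\qquad y(0)=y_0,\qquad u\in U_{ad}^\rho.$$

For $(y_{n+1},\lambda_{n+1})$ one may take the state and adjoint state of $(P^n)$. One may also take the exact state and adjoint state of $u_{n+1}$, as in [2]. All our results hold for both choices. We write

$$z_n=y_n-\bar y,\qquad \ell_n=\lambda_n-\bar\lambda,\qquad \epsilon_n=\|z_n\|_{W_p}+\|\ell_n\|_{W_p},$$

and $S_n=S[y_n]$, $\mathcal H_n=\mathcal H[y_n,\lambda_n]$.

### 4.1. A single step

**Lemma 4.1.** *Problem $(P^n)$ is solvable. In terms of $h=u-\bar u$, its objective is, up to a constant,*

$$F_n(h)=F(h)+(g_n,h)+\tfrac12((\mathcal H_n-\mathcal H)h,h),\qquad g_n=\mathcal H_nB(z_n)+S_n^*B'(z_n)^*\ell_n.$$

*For small $\epsilon_n$ and $q\in\{2,p\}$,*

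$$\|g_n\|_{W_p}\le c\epsilon_n^2,\qquad\|(\mathcal H_n-\mathcal H)h\|_{W_q}\le c\epsilon_n\|h\|_q.\tag{4.1}$$

*If in addition $h=u_{n+1}-\bar u$ is small in $L^2(Q)^2$, then*

$$\|h\|_\infty+\epsilon_{n+1}\le c(\|h\|_2+\epsilon_n^2),\tag{4.2}$$

$$\|z_{n+1}-Sh\|_{W_p}+\|\ell_{n+1}-\mathcal Hh\|_{W_p}\le c(\|h\|_2^2+\epsilon_n^2).\tag{4.3}$$

*Proof.* Let $y,\lambda$ be the state and adjoint state of $(P^n)$ for the control $\bar u+h$. Subtracting the equations for $\bar y,\bar\lambda$ gives

$$y-\bar y=S_n(h+B(z_n)),\qquad\lambda-\bar\lambda=\mathcal H_nh+g_n.\tag{4.4}$$

The reduced gradient is $\gamma u+\lambda$, which yields the formula for $F_n$. Since $\mathcal H_n$ is compact, $F_n$ is weakly lower semicontinuous and attains its minimum. Estimate (4.1) follows from Section 2.

Both $u_{n+1}$ and $\bar u$ satisfy a projection formula on the box $U_{ad}^\rho$. Hence $\gamma|h|\le|\mathcal H_nh+g_n|$ pointwise. We use this first with $W_2\hookrightarrow L^p$ and then with $W_p\hookrightarrow L^\infty$ to obtain the bound on $\|h\|_\infty$. The other estimates follow from (4.4) for the first update rule and from Lemma 2.2 for the second. ∎

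### 4.2. Local convergence

**Theorem 4.2.** *Let $\bar u$ have growth of order $r\in[2,3)$, and put $\omega=2/(r-1)$. If $\rho$ and $\epsilon_1$ are small enough, then every sequence of iterates converges to $(\bar y,\bar u,\bar\lambda)$, and*

$$\|u_{n+1}-\bar u\|_\infty+\epsilon_{n+1}\le c\,\epsilon_n^{\omega}.$$

*If $F(h)\ge\alpha'\|h\|_2^r$ on all of $U_{ad}-\bar u$ for some $\alpha'>0$, then any $\rho\le\infty$ is allowed.*

*Proof.* Since $r<3$, Taylor's formula gives $F(h)\ge\frac\alpha2\|h\|_2^r$ on $U^\rho_{ad}-\bar u$ for small $\rho$. For $h=u_{n+1}-\bar u$ we have $F_n(h)\le F_n(0)=0$. Thus (4.1) implies

$$\|h\|_2^r\le c\,(\epsilon_n^2\|h\|_2+\epsilon_n\|h\|_2^2).$$

If $\epsilon_n=0$, then $h=0$. If $\|h\|_2>\epsilon_n>0$, we get $\epsilon_n^{r-2}\le c\epsilon_n$, which is false for small $\epsilon_n$. So $\|h\|_2\le\epsilon_n$, and then $\|h\|_2^{r-1}\le c\epsilon_n^2$. Now apply (4.2) and induction. ∎

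The next observation will be used to exclude convergence.

**Lemma 4.3.** *Suppose that $F(h^*)<0$ for some $h^*\in U_{ad}^\rho-\bar u$. Then there is $c_\rho>0$ such that*

$$\epsilon_n\le c_\rho\quad\Longrightarrow\quad\|u_{n+1}-\bar u\|_2\ge c_\rho.\tag{4.5}$$

*In particular, no sequence of iterates converges to $(\bar y,\bar u,\bar\lambda)$ in $W_p\times L^2(Q)^2\times W_p$.*

*Proof.* For small $\epsilon_n$ we have $F_n(u_{n+1}-\bar u)\le F_n(h^*)\le\frac12F(h^*)$. On the other hand, $|F_n(h)|\le c\|h\|_2$ on $U_{ad}-\bar u$. ∎

## 5. Examples

Let $\Omega,T,\nu,\gamma$ be arbitrary. We consider pure velocity tracking from rest:

$$\alpha_Q=1,\qquad\alpha_T=\alpha_R=0,\qquad y_0=0,\qquad U_{ad}=\{|u_1|,|u_2|\le\beta\}.$$

An *example* consists of a number $\beta>0$, a field $y_Q\in L^\infty(Q)^2$ and a unique global minimizer $\bar u$ that satisfies strict complementarity, that is, $|\bar\lambda_i|\ne\gamma\beta$ a.e.

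### 5.1. Statement of the results

**Theorem 5.1.** *Let $2<r<3$ and $\omega=2/(r-1)$. There are an example with global growth of order $r$ and a nonzero bounded quadratic form $\mathcal Q$ on $W_p^2$ with the following property. For all $\rho\in(0,\infty]$ and $\vartheta>0$ there are $\epsilon_*,C>0$ such that every sequence of iterates with*

$$0<\epsilon_1\le\epsilon_*,\qquad|\mathcal Q(z_1,\ell_1)|\ge\vartheta\epsilon_1^2$$

*converges and satisfies $C^{-1}\epsilon_n^\omega\le\epsilon_{n+1}\le C\epsilon_n^\omega$ for all $n$. For $n\ge2$, the quantities $\epsilon_n$, $\|u_n-\bar u\|_2$ and $\|u_n-\bar u\|_\infty$ are comparable.*

The directions with $\mathcal Q\ne0$ form an open and dense cone.

**Theorem 5.2.** *There is an example with global growth of order three and the following properties.*

(i) *For every $\rho\in(0,\infty]$, implication (4.5) holds with some $c_\rho>0$.*

(ii) *There are $\rho_1>0$ and admissible controls $u_1$, arbitrarily close to $\bar u$ in $L^\infty$, such that $(P^1)$, formed with the state and adjoint state of $u_1$ and posed on $U_{ad}$, has no stationary point $u$ with $\|u-\bar u\|_2\le\rho_1$.*

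By (ii), accepting local minimizers or stationary points of the subproblems does not restore a local convergence theory.

**Theorem 5.3.** *There is an example that satisfies (SSC) and in which (4.5) holds for $\rho=\infty$.*

### 5.2. Construction of the data

We regard vector fields as scalar functions on $X=Q\times\{1,2\}$. Products, absolute values and level sets are understood in this sense. Let $\Pi$ be the projection onto $[-1,1]$.

As is customary for test problems, we prescribe the adjoint state and compute the data from it. Take $\beta>0$ and $\zeta\in W_p$ such that $\zeta(T)=0$ and $\zeta_t,\nabla\zeta,A\zeta$ are bounded. Set

$$\bar u=\beta\,\Pi\zeta,\qquad\bar\lambda=-\gamma\beta\zeta,\qquad\bar y=G(\bar u),\qquad y_Q=\bar y+\bar\lambda_t-\nu A\bar\lambda+2(D\bar\lambda)\bar y.\tag{5.1}$$

By (2.1), $\bar\lambda$ is the adjoint state of $\bar u$, and the first-order condition holds. The inactive set is $I=\{|\zeta|<1\}$. The operator

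$$K=-\gamma^{-1}\mathcal H=-\gamma^{-1}S^*(1+2D\bar\lambda)S\tag{5.2}$$

is compact from $L^2(Q)^2$ to $C(\bar Q)^2$. In this operator norm it depends continuously on $(\bar y,\nabla\bar\lambda)\in W_p\times L^\infty$.

On $\mathcal D=\{h:|\Pi\zeta+h|\le1\}$ we use the scaled functionals

$$\Phi(h)=\frac{F(\beta h)}{\gamma\beta^2}=(\Pi\zeta-\zeta,h)+\tfrac12\|h\|_2^2-\tfrac12(Kh,h),$$

$$f(h)=\frac{j(\bar u+\beta h)-j(\bar u)}{\gamma\beta^2}=\Phi(h)+\beta\,b_Q(Sh,Sh,Kh)+O(\beta^2\|h\|_2^4).\tag{5.3}$$

We shall arrange that the Hessian on $I$ has exactly one null direction, along which the cubic term in (5.3) does not vanish. Growth in that direction comes from points where $\zeta$ touches $\pm1$. The subproblems reproduce this effect of the constraints exactly, but they only approximate the cubic term. The competition between the two determines the behaviour of the method.

## 6. Proofs

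### 6.1. A degenerate Hessian

For a bounded weight $a\ge0$ on $X$, let $\sigma_1(K,a)\ge\sigma_2(K,a)\ge0$ be the two largest max-min values of $a^{1/2}Ka^{1/2}$. If $\sigma_1>\sigma_2$, there is a continuous $m$, unique up to sign, with

$$K(am)=\sigma_1m,\qquad\int_Xam^2=1.$$

Let $S_0=S[0]$ be the Stokes solution operator.

**Lemma 6.1.** *Let $K_k\to K$ be symmetric compact operators converging in $\mathcal L(L^2(Q)^2,C(\bar Q)^2)$. Let $a_k\to a$ weakly-$*$ in $L^\infty$, and let $S_k\to S_0$ in $\mathcal L(L^2(Q)^2,W_2)$. Then $\sigma_i(K_k,a_k)\to\sigma_i(K,a)$ for $i=1,2$. If $\sigma_1>\sigma_2$ in the limit, then, with suitable signs, $m_k\to m$ uniformly and*

$$b_Q(S_k(a_km_k),S_k(a_km_k),m_k)\to b_Q(S_0(am),S_0(am),m).$$

*Proof.* For the eigenvalues it suffices, by approximation in norm, to treat a fixed operator $K=\sum\kappa_i\varphi_i\otimes\varphi_i$ of finite rank. The nonzero eigenvalues are then those of $\Gamma^{1/2}\operatorname{diag}(\kappa_i)\Gamma^{1/2}$, and the matrix $\Gamma=(\int a\varphi_i\varphi_l)$ is weakly-$*$ continuous in $a$.

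The sequence $a_km_k$ is bounded in $L^2$, so $m_k$ is precompact in $C(\bar Q)^2$. Every limit point is a normalized eigenfunction, hence $\pm m$. The last claim follows because $S_0$ is compact into $L^2(0,T;V)$. ∎

For an interval $\Sigma$ with midpoint $t_\Sigma$, let $\theta_\Sigma(t)=(1-2|t-t_\Sigma|/|\Sigma|)_+$. A *block* on $\Omega'\times\Sigma$ is a field $\theta_\Sigma(t)\phi(x)$, where $\phi$ is a test field in $\Omega'$, or $\Omega'=\Omega$ and $\phi$ is a Stokes eigenfunction.

**Proposition 6.2.** *There exist*

- *a block $\lambda^*$, a finite sum of blocks $\zeta^\sharp$ and a cube $Q_0=\Omega_0\times\Sigma_0\subset Q$, all the underlying cylinders being disjoint;*
- *a test field $\phi^0$ in $\Omega_0$ with $-\frac14\le\phi^0_1\le1$ and $|\phi^0_2|\le\frac14$, such that $P=\{\phi_1^0=1\}$ has positive measure;*
- *positive constants $\Lambda_-<\Lambda_+$, $\delta<1$, $c_0$, $M$, $N_0$,*

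*with the following property. Let $\theta$ be Lipschitz, vanish outside $\Sigma_0$ and satisfy $|\theta|\le2$. For $N\ge N_0$ and $\Lambda\in[\Lambda_-,\Lambda_+]$, use (5.1) with*

$$\zeta=-N^2\lambda^*+N\zeta^\sharp+\theta\phi^0,\qquad\beta=\Lambda/(\gamma N^2).\tag{6.1}$$

*Then, for the weight $a=\mathbf 1_I$ and with $e=\mathbf 1_Im$:*

(i) *$\|K\|_{L^2\to L^\infty}\le M$ and $\sigma_2\le1-\delta<\sigma_1$;*

(ii) *$m_1\ge c_0$ on $Q_0$, and $\mu:=\beta\,b_Q(Se,Se,Ke)$ satisfies $0<\mu\le M\beta$;*

(iii) *$\sigma_1<1$ for $\Lambda=\Lambda_-$, and $\sigma_1>1$ for $\Lambda=\Lambda_+$.*

*Proof.* We need two elementary facts.

(a) If a solenoidal $C^1$-field $\phi$ has $D\phi(x_0)\ne0$, then $b(w,w,\phi)>0$ for some test field $w$ supported arbitrarily near $x_0$. Indeed, $D\phi(x_0)$ is trace-free, so it has a unit eigenvector $n$ with negative eigenvalue. For a cutoff $\chi$ and $w=\nabla^\perp(k^{-1}\chi\sin(k\,n^\perp\cdot x))$, we have $w\otimes w\rightharpoonup\frac12\chi^2n\otimes n$ as $k\to\infty$. Now use (2.1).

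(b) Let $\phi=e^{-\tau A}v$ with $\tau>0$ and $0\ne v\in V$. Then $\phi_1$, $\phi_2$ and $D\phi$ are nonzero almost everywhere. The vorticity of a Stokes flow solves the heat equation, so $\phi$ is analytic in $\Omega$. Also $\phi\ne0$ by the spectral theorem. Finally, an element of $V$ is zero if one of its components or its symmetric gradient vanishes identically.

STEP 1: *A positive eigenvalue.* Let $\phi^*$ be a Stokes eigenfunction. Choose a test field $w_*$ with $b(w_*,w_*,\phi^*)>0$. Take $\Sigma^*=(t^*,T)$, $t^*>0$, so short that this inequality persists for $e^{-\nu\tau A}w_*$, $0\le\tau\le T-t^*$. Put

$$\lambda^*=\theta_{\Sigma^*}\phi^*,\qquad K_*=-2S_0^*(D\lambda^*)S_0,\qquad X_1=X\cap\{t<t^*\}.$$

There is a control $h$ supported in $X_1$ with $S_0h=(t/t^*)w_*$ for $t\le t^*$. It satisfies $(K_*h,h)=2b_Q(S_0h,S_0h,\lambda^*)>0$. Hence $\sigma_1(K_*,\mathbf 1_{X_1})>0$.

STEP 2: *Simplicity.* The corresponding eigenspace is finite-dimensional, and its elements are continuous on $X_1$. Let $E\subset X_1$ be a small cube, in one component, around a point where they do not all vanish. On the eigenspace the form $|E|^{-1}\int_Eh^2$ is close to a nonzero form of rank one, so its largest eigenvalue is simple.

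By first-order perturbation theory for symmetric operators [7], the weight $a=(\mathbf 1_{X_1}+\tau\mathbf 1_E)^2$ has $\sigma_1>\sigma_2$ for small $\tau>0$. After rescaling $a$, we have $\sigma_1(K_*,a)=1$.

STEP 3: *The cubic term.* For $t<t^*$ the eigenfunction is $m(t)=e^{-\nu(t^*-t)A}m(t^*)$, and $m(t^*)\neq0$. By (a) and (b) there is a test field $w'(x,t)$ with $b_Q(w',w',m)>0$, supported in a closed cube in $\Omega\times(0,t^*)$ on which $m_1$ and $m_2$ have no zeros.

Put $h'=w'_t-\nu\Delta w'$. Then $S_0h'=w'$ and $K_*h'=0$. Therefore $a_\tau=a+\tau h'/m$ satisfies $K_*(a_\tau m)=m$. For small $|\tau|$ we have $a_\tau\ge0$ and $\sigma_2(K_*,a_\tau)<1$, so $1$ is still the largest eigenvalue and is simple. The expression

$$b_Q(S_0(a_\tau m),S_0(a_\tau m),m)$$

is a quadratic polynomial in $\tau$ with leading coefficient $b_Q(w',w',m)\ne0$. We fix a small $\tau$ at which it is nonzero, and choose the sign of $m$ that makes it positive.

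By Lemma 6.1, simplicity and positivity persist for $K_*-L^{-1}S_0^*S_0$ with large $L$. Let $\sigma$, close to $1$, be its largest eigenvalue for the weight $a_\tau$. We put $a^*=\gamma a_\tau/(L\sigma)$, with $L$ so large that $a^*\le1$. We replace $\lambda^*,K_*$ by $L\lambda^*,LK_*$ and define

$$K^\Lambda=\gamma^{-1}(\Lambda K_*-S_0^*S_0).$$

This is (5.2) for $\bar y=0$ and $\bar\lambda=\Lambda\lambda^*$. Now $\sigma_1(K^1,a^*)=1>\sigma_2(K^1,a^*)$, and the cubic expression is positive for the eigenfunction $m^*$.

STEP 4: *From weights to sets.* The component $m_1^*$ has spatial mean zero and does not vanish identically for $t<t^*$. So it is positive on a closed cube $Q'\subset\Omega\times(0,t^*)$. Since

$$K^\Lambda=\Lambda K^1+\gamma^{-1}(\Lambda-1)S_0^*S_0,$$

the number $\sigma_1(K^\Lambda,a^*)-1$ has the sign of $\Lambda-1$. Fix $\Lambda_-<1<\Lambda_+$ close to $1$. By Lemma 6.1, assertions (i)–(iii) hold with fixed constants provided that $Q_0\subset Q'$, that $(S,K)$ is close enough to $(S_0,K^\Lambda)$, and that $\mathbf 1_I$ lies in a suitable weak-$*$ neighborhood of $a^*$.

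Characteristic functions are weakly-$*$ dense among weights with values in $[0,1]$. Hence we can cover $\Omega\times(0,t^*)$, up to small measure, by finitely many disjoint cubes, and approximate $a^*$ by a function $a'$ whose components equal $0$ or $1$ on each cube and which vanishes elsewhere. After subdivision, one of the cubes has small measure and lies in $Q'$. We call it $Q_0$.

On every other cube we take a block whose test field equals $(1-a_1',1-a_2')$ outside a set of small measure. Let $\zeta^\sharp$ be their sum. On $\Omega_0$ we take

$$\phi^0=(\chi(x_1)g'(x_2),-\chi'(x_1)g(x_2)).$$

Here $\chi,g$ are smooth with compact support, $0\le\chi\le1$ and $-\frac14\le g'\le1$. Both $\chi$ and $g'$ equal $1$ on an interval, and $\|g\|_\infty$ is small.

Let $N\to\infty$. Outside $Q_0$, the function $\mathbf 1_I$ tends pointwise to the characteristic function of $\{\lambda^*=0\}\cap\{\zeta^\sharp=0\}$. By (b), this differs from $a'$ only on a set of small measure. Moreover $\bar y\to0$ in $W_p$ and $\nabla\bar\lambda\to\Lambda\nabla\lambda^*$ in $L^\infty$. All these limits are uniform in $\theta$ and $\Lambda$, so the three provisos hold for large $N$. ∎

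### 6.2. Reduction to one variable

In this subsection $K$ is any symmetric operator with $\|K\|_{L^2\to L^\infty}\le M$. We assume that $e$ is a unit vector supported in $I$, that $m:=Ke$ equals $e$ on $I$, and that $(Kv,v)\le(1-\delta)\|v\|_2^2$ for all $v\perp e$ supported in $I$. Splitting a function into its parts on $I$ and $I^c$ gives

$$(Kv,v)\le(1-\delta)\|v\|_2^2+(v,e)^2+2M\|v\|_2\|v\|_{L^1(I^c)}\qquad\forall v\in L^2(Q)^2.\tag{6.2}$$

Put

$$Z_\tau=\{\,||\zeta|-1|\le\tau\},\qquad R(k)=\Pi(\zeta+k)-\Pi\zeta-\mathbf 1_Ik.$$

Pointwise, $R$ is $1$-Lipschitz with $R(0)=0$, and $R(k)$ vanishes outside $Z_\tau$ if $|k|\le\tau$. Furthermore $kR(k)\le0$ on $I$ and $kR(k)\ge0$ on $I^c$.

For every $s\in\mathbb R$ we have the identity

$$\Phi(h)=\Psi_s(h)-\tfrac12(K(h-se),h-se),\qquad\Psi_s(h):=(\Pi\zeta-\zeta-sm,h)+\tfrac12\|h\|_2^2+\tfrac12s^2.\tag{6.3}$$

The minimizer of $\Psi_s$ on $\mathcal D$ is

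$$h_s=\Pi(\zeta+sm)-\Pi\zeta=se+R(sm).$$

The minimal value $\psi(s)$ satisfies

$$\psi(0)=0,\qquad\psi'(s)=s-(m,h_s)=-(m,R(sm)).\tag{6.4}$$

**Lemma 6.3.** *Let $2<r\le3$ and $|Z_\tau|\le C_0\tau^{r-2}$ for $\tau\le\frac12$. The following holds with $c=c(r,\delta,M,C_0,|X|)$.*

(i) *For $M|s|\le\frac12$,*
$$\|h_s-se\|_2\le c|s|^{r/2},\qquad|\psi(s)|\le c|s|^r,\qquad|\Phi(h_s)-\psi(s)|\le c|s|^{3r/2-1}.$$

(ii) *Suppose that $\|h-(h,e)e\|_2^2\ge c_1\|h\|_2^r$ on $\mathcal D$, and that $|\{1\le|\zeta|\le1+\tau\}|\le\eta\tau$ for all $\tau>0$. If $\eta>0$ is small in terms of $r,\delta,M,c_1,|X|$, then*
$$\Phi(h)\ge\tfrac\delta8\|h-(h,e)e\|_2^2\qquad\forall h\in\mathcal D.$$

(iii) *If $r=3$, $h\in\mathcal D$, $\|h\|_2\le1/c$ and $s=(h,e)$, then*
$$\Phi(h)\ge\psi(s)+\tfrac\delta4\|h-h_s\|_2^2-c|s|^{7/2}.$$

*Proof.* (i) The function $v_s=R(sm)$ is bounded by $M|s|$ and supported in $Z_{M|s|}$. Hence $\|v_s\|_2\le c|s|^{r/2}$ and $\|v_s\|_1\le c|s|^{r-1}$. Now use (6.4), (6.3) and $|(Kv_s,v_s)|\le M\|v_s\|_2\|v_s\|_1$.

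(ii) Let $h\ne0$, $s=(h,e)$ and $v=h-se$. Put

$$d=\int_{I^c}(|\zeta|-1)|h|,\qquad E=d+\|v\|_2^2,\qquad l=\|h\|_{L^1(I^c)}\le|X|^{1/2}\|h\|_2.$$

By (6.3), (6.2) and Young's inequality,

$$\Phi(h)=d-s\int_{I^c}mh+\tfrac12\|v\|_2^2-\tfrac12(Kv,v)\ge\tfrac\delta4E-C\|h\|_2\,l.$$

Splitting $I^c$ at $|\zeta|=1+\tau$ gives $l\le E/\tau+(\eta\tau E)^{1/2}$. The choice $\tau=(E/\eta)^{1/3}$ yields $l\le2\eta^{1/3}E^{2/3}$. Since $\mathcal D$ is bounded and $r\le3$, the hypothesis gives $\|h\|_2\le CE^{1/3}$. Thus $\Phi(h)\ge(\frac\delta4-C\eta^{1/3})E$, where $C$ does not depend on $C_0$.

(iii) Put $g=h-h_s$ and $d_s=\Pi(\zeta+sm)-(\zeta+sm)$. Then $d_sg\ge0$ pointwise, and

$$\Psi_s(h)=\psi(s)+(d_s,g)+\tfrac12\|g\|_2^2.$$

Fix $\tau\le\frac12$ with $M(C_0\tau)^{1/2}\le\delta/8$. If $M|s|\le\tau/2$, then $|d_s|\ge\tau/2$ on $I^c\setminus Z_\tau$. Hence

$$\|g\|_{L^1(I^c)}\le\tfrac2\tau(d_s,g)+(C_0\tau)^{1/2}\|g\|_2.$$

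Moreover $(g,e)=-(v_s,e)=O(s^2)$ and $|(K(2g+v_s),v_s)|\le cs^2\|g\|_2+c|s|^{7/2}$. We insert $h-se=g+v_s$ in (6.3) and apply (6.2) to $g$. This gives

$$\Phi(h)\ge\psi(s)+\Big(1-\frac{2M\|g\|_2}{\tau}\Big)(d_s,g)+\frac{3\delta}8\|g\|_2^2-cs^2\|g\|_2-c|s|^{7/2}.$$

Since $\|g\|_2\le c\|h\|_2$ is small, the claim follows. ∎

### 6.3. Global growth

Let $2<r\le3$. Fix disjoint intervals $\Sigma_+,\Sigma_-\subset\Sigma_0$, leaving room for a third disjoint interval $\Sigma_1$. With $\theta^r_\Sigma=1-(1-\theta_\Sigma)^{1/(r-2)}$, we use in (6.1) the function

$$\theta=\theta^r_{\Sigma_+}-\theta^r_{\Sigma_-}-2\theta_{\Sigma_1}.\tag{6.5}$$

A block $\theta_\Sigma\phi$ is piecewise linear in time. If $\zeta$ equals this block on its cylinder, then the part of $\{1\le|\zeta|\le1+\tau\}$ in that cylinder has measure at most

$$\tau\,|\Sigma|\sum_{i=1}^2\int_{\{|\phi_i|\ge1/2\}}|\phi_i|^{-1}dx.\tag{6.6}$$

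For $\tau\le\frac12$, the same bound holds for $\{1-\tau\le|\zeta|\le1\}$.

Let $\eta_N$ be the sum of the factors of $\tau$ in (6.6) over the blocks of $-N^2\lambda^*+N\zeta^\sharp$. Dominated convergence gives $\eta_N\to0$ as $N\to\infty$. Including the block on $\Sigma_1$, we obtain a sum $\eta\le\eta_N+4|\Omega||\Sigma_1|$.

On $\Omega_0\times\Sigma_\pm$ we have $|\zeta|<1$ a.e., and $\{\theta^r_{\Sigma_\pm}\ge1-\tau\}$ has length $|\Sigma_\pm|\tau^{r-2}$. So both measure hypotheses of Lemma 6.3 hold. In particular $|\zeta|\ne1$ a.e., which is strict complementarity.

The set $I$ does not depend on $\Lambda$. The simple eigenvalue $\sigma_1$ is therefore analytic in $\Lambda$. By Proposition 6.2(iii), $\sigma_1-1$ has a zero $\Lambda_0$ at which it changes sign. At $\Lambda_0$ the assumptions of Section 6.2 are satisfied.

**Lemma 6.4.** *Let $\Sigma_1$ be short enough, then $N$ large enough, and let $\Lambda=\Lambda_0$. Then, for some $c>0$ and all $h\in\mathcal D$,*

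$$\Phi(h)\ge\tfrac\delta8\|h-(h,e)e\|_2^2\ge2c\|h\|_2^r,\qquad f(h)\ge c\|h\|_2^r.\tag{6.7}$$

*Proof.* Let $s=(h,e)>0$ and $v=h-se$. On

$$P\times\{t\in\Sigma_+:1-\theta(t)\le c_0s/2\}$$

we have $h_1\le c_0s/2$ and $se_1\ge c_0s$, so $|v_1|\ge c_0s/2$. This set has measure $|P||\Sigma_+|\min(1,c_0s/2)^{r-2}$. For $s<0$ we use $\Sigma_-$ in the same way. Since $\mathcal D$ is bounded, it follows that $\|v\|_2^2\ge c_1\|h\|_2^r$, with $c_1$ independent of $\Sigma_1$ and $N$. Lemma 6.3(ii) now gives the first claim.

As $N\to\infty$, the field $y_Q$ stays bounded and $U_{ad}$ shrinks to $\{0\}$. Hence $|f-\Phi|\le C\beta\|h\|_2^3$ on $\mathcal D$, with $C$ independent of $N$. Since $\beta\to0$ and $r\le3$, the second claim follows. ∎

### 6.4. Proof of Theorem 5.1

Take the example of Lemma 6.4 with $r<3$. Theorem 4.2 applies for every $\rho$ and gives the upper bound. Define

$$\mathcal Q(z,\ell)=b_Q(z,z,\mathcal He)+b_Q(z,Se,\ell)+b_Q(Se,z,\ell).$$

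This form is bounded on $W_2^2$. By the symmetry of $\mathcal H_n$ and by Proposition 6.2(ii),

$$(g_n,e)=\mathcal Q(z_n,\ell_n)+O(\epsilon_n^3),\qquad\mathcal Q(Se,\mathcal He)=-3\gamma\mu/\beta\ne0.$$

Suppose that $\epsilon=\epsilon_n>0$ is small and $|\mathcal Q(z_n,\ell_n)|\ge\vartheta\epsilon^2$. Choose $s=\pm\tau\epsilon^\omega$ with $s(g_n,e)<0$. For small $\epsilon$, the control $\bar u+\beta h_s$ lies in $U_{ad}^\rho$. Since $\omega r=\omega+2$, Lemma 6.3(i) and (4.1) give

$$F_n(\beta h_s)\le\big(C\tau^r-\tfrac12\beta\vartheta\tau\big)\epsilon^{\omega+2}+O\big(\epsilon^{2+\omega r/2}+\epsilon^{1+2\omega}\big).$$

Both remainders are $o(\epsilon^{\omega+2})$, because $r>2$ and $\omega>1$. For a small fixed $\tau$ we conclude that $\min F_n\le-c\epsilon^{\omega+2}$.

Let $h=u_{n+1}-\bar u$. We know that $\|h\|_2\le C\epsilon^\omega$, so $|F_n(h)-F(h)|\le C\epsilon^2\|h\|_2$. Also $F(h)\ge0$ by (6.7). Consequently

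$$c\epsilon^\omega\le\|h\|_2\le C\epsilon^\omega,\qquad F(h)\le C\epsilon^{\omega+2}\le C\|h\|_2^r.$$

By (6.7), $h=\pm\|h\|_2\,e+o(\|h\|_2)$ in $L^2$. Since $\omega<2$, we also have $\epsilon^2=o(\|h\|_2)$. Thus (4.2) and (4.3) yield

$$\epsilon_{n+1}+\|h\|_\infty\le C_1\|h\|_2,\qquad|\mathcal Q(z_{n+1},\ell_{n+1})|\ge\tfrac12|\mathcal Q(Se,\mathcal He)|\,\|h\|_2^2,$$

where $C_1$ does not depend on $\vartheta$.

The second inequality implies $\epsilon_{n+1}\ge c\|h\|_2\ge c\epsilon_n^\omega$. Together the two imply $|\mathcal Q(z_{n+1},\ell_{n+1})|\ge\vartheta_0\epsilon_{n+1}^2$, with $\vartheta_0>0$ independent of $\vartheta$. We may assume $\vartheta\le\vartheta_0$, and induction completes the proof. ∎

### 6.5. Proof of Theorems 5.2 and 5.3

We start from Lemma 6.4 with $r=3$, so that $\zeta$ is a sum of blocks. Denote the eigenfunction and the cubic coefficient of this example by $m^0$ and $\mu_0$. We shall sharpen the contact on $\Sigma_+$ until the quadratic model decreases in the direction $e$, while the objective still increases.

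STEP 1: *Contributions of the blocks.* We evaluate $-(m^0,R(sm^0))$ block by block, for $M|s|\le\frac12$. On each block, $s^{-2}$ times the contribution has a limit as $s\downarrow0$. For fixed $x$ this holds because $\zeta$ is piecewise linear in $t$ and $m^0$ is continuous. The integrand in (6.6) provides a majorant for the integration over $x$.

The blocks other than those on $\Sigma_\pm$ contribute at most $2M^3\eta s^2$ in absolute value. Let $\Theta$ be the sum of their limits. For $s>0$, the integrand on $\Omega_0\times\Sigma_1$ vanishes on $I$ and is nonpositive on $I^c$. Over $P$, the function $\zeta_1$ crosses $-1$ twice with slope $\pm4/|\Sigma_1|$. Therefore

$$-2M^3\eta\le\Theta\le-\tfrac14c_0^3|P||\Sigma_1|+2M^3\eta_N.\tag{6.8}$$

The block on $\Sigma_-$ contributes zero for $s>0$, and at most $-\frac12c_0^3|P||\Sigma_-|s^2$ for $s<0$.

Suppose that the block on $\Sigma_+$ is replaced by $\theta_{\Sigma'}\phi^0$, where $\Sigma'\subset\Sigma_+$ has the same midpoint $t_+$. Its limit is then $\frac12|\Sigma'|\int_Pm^0_1(x,t_+)^3dx$. We take $\Sigma_1$ short and then $N$ large, and recall that $\mu_0\le M\beta\to0$. By (6.8) we can choose $0<|\Sigma'|<|\Sigma_+|$ such that

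$$\tfrac12|\Sigma'|\int_Pm_1^0(x,t_+)^3dx+\Theta=-\tfrac32\mu_0,\qquad\text{and also}\qquad\tfrac12c_0^3|P||\Sigma_-|-2M^3\eta\ge7\mu_0.\tag{6.9}$$

From now on $\Sigma_1$, $N$ and $\Sigma'$ are fixed.

STEP 2: *A small perturbation.* For $0\le\xi\le1$, replace $\theta_{\Sigma_+}$ in (6.5) by

$$\max\{\theta_{\Sigma'},(1-\xi)\theta_{\Sigma_+}\}.$$

Let $R_\xi$ be the corresponding map $R$. The set $I$ is unchanged up to null sets, and $|Z_\tau|\le C_0\tau$ holds uniformly in $\xi$.

Put $\varphi_\xi(s)=-(m^0,R_\xi(sm^0))$. For $M|s|\le\frac12$, its integrand on $\Omega_0\times\Sigma_+$ is $m_1^0(\zeta_1+sm_1^0-1)_+$. This is monotone in $\zeta_1$ and vanishes for $s<0$. Hence $\varphi_\xi(s)\ge\varphi_1(s)$, with equality if $Ms<\xi$. By (6.9),

$$\lim_{s\downarrow0}\frac{\varphi_1(s)}{s^2}=-\tfrac32\mu_0,\qquad\varphi_\xi(s)\le-7\mu_0s^2\quad\text{for }s<0.$$

Now consider parameters $(\Lambda,\xi)$ near $(\Lambda_0,0)$ with $\sigma_1\le1$. We apply Section 6.2 to

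$$\tilde K=K+(1-\sigma_1)\,e\otimes e,$$

with $2M$ in place of $M$. Its quadratic model is at most $\Phi$, and equals $\Phi$ if $\sigma_1=1$. The function $\tilde m=\tilde Ke$ tends uniformly to $m^0$ as $(\Lambda,\xi)\to(\Lambda_0,0)$, and $\mu\to\mu_0$. The Lipschitz and support properties of $R_\xi$ give

$$|\psi'(s)-\varphi_\xi(s)|\le C\|\tilde m-m^0\|_\infty s^2.$$

So there is $s_0>0$ such that, for all such parameters close enough to $(\Lambda_0,0)$,

$$\psi'(s)\ge-2\mu s^2\ \ (0\le s\le s_0),\qquad\psi'(s)\le-6\mu s^2\ \ (-s_0\le s\le0),\tag{6.10}$$

$$\psi'(s)\le-\mu s^2\quad(0\le s<\min\{s_0,\xi/M\}).\tag{6.11}$$

STEP 3: *Global cubic growth persists.* By (6.10), $\psi(s)+\mu s^3\ge\frac\mu3|s|^3$ for $|s|\le s_0$. Let $h\in\mathcal D$ be small and $s=(h,e)$. The cubic term in (5.3) equals $\mu s^3+O(\|h\|_2^2\|h-se\|_2)$. Hence Lemma 6.3(i) and (iii) give

$$f(h)\ge\tfrac\mu3|s|^3+\tfrac\delta8\|h-h_s\|_2^2-C\|h\|_2^{7/2}.$$

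Since $\|h\|_2\le C|s|+\|h-h_s\|_2$, we obtain $f(h)\ge c\|h\|_2^3$ for $\|h\|_2\le\tau_0$. The constants $c$ and $\tau_0$ are uniform in the parameters.

As $(\Lambda,\xi)\to(\Lambda_0,0)$, the field $\Pi\zeta$ converges uniformly and $y_Q$ converges in $L^2$. So $f$, regarded as a function of $\Pi\zeta+h$, converges uniformly on the unit box. By (6.7), it is bounded below by a positive constant on $\{\|h\|_2\ge\tau_0\}$ for nearby parameters. Thus all nearby parameters with $\sigma_1\le1$ give examples with global cubic growth.

STEP 4: *Failure of convergence.* Recall that $\sigma_1-1$ changes sign at $\Lambda_0$ when $\xi=0$. We can therefore fix a nearby pair $(\Lambda,\xi)$ with $\xi>0$ and $\sigma_1=1$, such that $\sigma_1<1$ at pairs $(\Lambda',\xi)$ with $\Lambda'$ arbitrarily close to $\Lambda$.

For this pair, (6.11) and Lemma 6.3(i) give

$$\Phi(h_s)\le-\tfrac\mu3s^3+cs^{7/2}<0\qquad\text{for small }s>0.$$

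Since $\|h_s\|_\infty\le Ms$, Lemma 4.3 applies for every $\rho$. This proves Theorem 5.2(i).

Fix one such $h_s$ and pass to a pair $(\Lambda',\xi)$ with $\sigma_1<1$. The set $\mathcal D$ is unchanged, and $\Phi(h_s)<0$ persists if $\Lambda'$ is close to $\Lambda$. By Lemma 6.1 and strict complementarity, $\sigma_1(K,\mathbf 1_{\{|\zeta|\le1+\tau\}})<1$ for small $\tau>0$. So $j''(\bar u)$ is coercive on all functions that vanish where $|\gamma\bar u+\bar\lambda|>\gamma\beta\tau$. This gives (SSC), and Lemma 4.3 proves Theorem 5.3.

STEP 5: *Absence of stationary points.* We return to the pair with $\sigma_1=1$. Let $u_1=\bar u+\beta h_{s_1}$ with $s_1<0$, and let $y_1,\lambda_1$ be its state and adjoint state. Then $\epsilon_1\le C|s_1|$. If Theorem 5.2(ii) were false, there would be a sequence $s_1\uparrow0$ and stationary points $\bar u+\beta h$ of $(P^1)$ with $\|h\|_2\to0$.

Stationarity means

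$$h=\Pi(\zeta+k)-\Pi\zeta=\mathbf 1_Ik+R(k),\qquad k=Kh-g,\qquad g=\frac{g_1+\beta(\mathcal H_1-\mathcal H)h}{\gamma\beta}.$$

We have $|h|\le|k|$, and $\|g\|_\infty\le C|s_1|(|s_1|+\|h\|_\infty)$ by (4.1). Hence $\tau:=\|k\|_\infty+|s_1|\to0$. Moreover $\|R(k)\|_2\le C\tau^{3/2}$, so

$$k-K(\mathbf 1_Ik)=KR(k)-g=O(\tau^{3/2})\quad\text{in }L^\infty.\tag{6.12}$$

Put $s=(k,e)$. The spectral gap gives $\mathbf 1_Ik=se+O(\tau^{3/2})$ in $L^2$, and the same follows for $h$. By (6.12), $k=sm+O(\tau^{3/2})$ in $L^\infty$. In particular $\tau\le C(|s|+|s_1|)$.

Testing (6.12) with $e$ yields $(m,R(k))=(g,e)$. By (6.4), the left side is $-\psi'(s)+O(\tau^{5/2})$. To compute the right side, note that $(P^1)$ minimizes the second-order Taylor polynomial of $j$ at $u_1$. Since $f'''(0)[e]^3=6\mu$, this gives

$$(g,e)=f'''(0)[h_{s_1},h-\tfrac12h_{s_1},e]+O(\tau^3)=3\mu(2ss_1-s_1^2)+o(\tau^2).$$

Therefore

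$$-\psi'(s)-6\mu ss_1+3\mu s_1^2=o(s^2+s_1^2).$$

If $s\ge0$, the left side is at least $\mu(s^2+3s_1^2)$ by (6.11). If $s<0$, it is at least $3\mu(s^2+(s-s_1)^2)$ by (6.10). Either case is a contradiction, and Theorem 5.2(ii) is proved. ∎
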